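# A Cube-Root Law for Compositional Bias in Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based meta-RL (GMRL) differentiates through inner policy-gradient steps, and sampling those steps biases the meta-gradient. Feng, Liu et al. bound this compositional bias by $O(\hat\sigma_{\rm In}/\sqrt N)$, for gradient variance $\hat\sigma^2_{\rm In}$ and batch size $N$. A later one-step bound is $O(\hat\sigma_{\rm In}^2/N)$. The variance can be of the order of the horizon $H$, so both bounds call for batches linear in $H$.

We determine the true worst case for time-dependent softmax tables, binary returns and any fixed number of inner steps. If at most $m$ states share an observation, the bias is $\Theta(\min\{1,\Lambda/N\})$, where 1) $\Lambda=1$ for $m=1$, and 2) $\Lambda=\min\{(mH)^{1/3},H^{1/2}\}$ for $m\ge2$. Thus the variance can be **removed** from the bound in an MDP, while merging one pair of states per time step costs a factor $H^{1/3}$. For general returns in $[0,1]$, $\Lambda$ increases by at most $\log H$.

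## 1 Introduction

GMRL methods such as MAML [2] and LOLA [3] optimise the return obtained after $K$ policy-gradient steps. In practice, each exact iterate $\theta^k$ is replaced by an iterate $\hat\theta^k$ computed from $N$ trajectories per step. The outer gradient is nonlinear, so this noise does not average out. Feng, Liu et al. [1] call the effect **compositional bias**. Their Lemma 4.4 and Theorem 4.5 control it through
$$\mathbb E\|\hat\theta^K-\theta^K\|=O(\hat\sigma_{\rm In}/\sqrt N).$$

We ask how far the dependence on $\hat\sigma_{\rm In}$ can be improved. Consider a chain of $H$ states with two equiprobable actions and a fair-coin return. There $\hat\sigma^2_{\rm In}=H/4$, and the parameter error really is of order $\sqrt{H/N}$. Any improvement must therefore show that the meta-gradient is nearly right while the parameters are far off.

We show this for softmax tables and prove matching lower bounds. Table 1 summarises the results.

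| Setting | Bias, capped at 1 | Source |
|---|---|---|
| Any $m$ | $O(\sqrt{H/N})$ | [1] |
| Any $m$, $K=1$ | $O(H/N)$ | [4] |
| MDP, $m=1$ | $\Theta(1/N)$ | Theorems 4.4, 4.6 |
| $2\le m\le\sqrt H$ | $\Theta((mH)^{1/3}/N)$ | Theorems 4.4, 4.6 |
| $m\ge\sqrt H$ | $\Theta(\sqrt H/N)$ | Theorems 4.4, 4.6 |

*Table 1: Worst-case compositional bias for fixed $K$ and learning rate. Earlier bounds are evaluated with the horizon-free smoothness constants of Lemma D.1.*

Section 3 sets up the problem, Section 4 states the results, and the appendices contain all proofs.

## 2 Related Work

Tang et al. [5] also note that a sampled inner step biases the meta-gradient. The order $\sigma^2/N$ for smooth compositions is known from conditional stochastic optimisation [6]. The closest later result is by Beikmohammadi et al. [4, Proposition 1 and Remark 7]. They prove $O(\hat\sigma_{\rm In}^2/N)$ for one-step MAML-RL and observe that the exponent of $N$ is optimal. These bounds pass through the size of the parameter error. Our contribution is the sharp coefficient of $1/N$, for every fixed $K$.

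**Sampled-update objectives.** Tang [7] and Vuorio et al. [8] put the inner sampling into the objective. We keep the expected-update objective of [1].

**Horizon dependence.** We normalise total reward to one, following Jiang and Agarwal [9]. Wei et al. [10] relate the growth of gradient noise with the horizon to the batch size needed for gradient alignment.

**Controlled diffusion.** Paterson et al. [11] show that spreading mass to distance $n$ on a line takes order $n^3$ local balanced moves; see also [12]. Our cube root has the same origin. The Hölder step in Appendix B adapts their comparison of mean pairwise distance with variance, and our hard instance is such a diffusion. We also use the performance difference identity [13], the good-$\lambda$ method [14], Tanaka's formula, and the classical entropy bound for an enlarged filtration.

## 3 A Framework for Meta-gradient Estimation under Aliasing

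An environment has finite disjoint layers of states $\mathcal S_1,\dots,\mathcal S_{H+1}$ and an initial distribution on $\mathcal S_1$. Transitions $p(s'|s,a)$ lead from each layer to the next, and the last layer is terminal.

Each nonterminal state $s$ has an observation $o(s)$ with a finite action set. States in different layers have different observations, and **at most $m$ states share an observation**. The policy is $\pi^\theta(a|s)\propto\exp\theta_{o(s),a}$, with one block $\theta_o$ per observation. The case $m=1$ is a finite-horizon tabular MDP.

The objectives $J^{\rm In}$ and $J^{\rm Out}$ have the form $J(\theta)=\mathbb E_{\pi^\theta}\sum_t r(s_t)$, possibly with different rewards. Let $P$ be the projection onto the blocks that the inner loop adapts, and put
$$\Phi(\theta)=\theta+\alpha P\nabla J^{\rm In}(\theta),\qquad\theta^k=\Phi^k(\theta^0),\qquad G=\nabla(J^{\rm Out}\circ\Phi^K)(\theta^0).$$

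**MAML.** Take $P=I$ and $J^{\rm In}=J^{\rm Out}$.

**LOLA.** List the two players' moves one after another, and let $P$ select the opponent's table. The remaining block of $G$ is the LOLA gradient.

The sampled inner loop starts at $\hat\theta^0=\theta^0$ and uses fresh on-policy trajectories $\tau_i$ with returns $R_i$:
$$\hat\theta^{k+1}=\hat\theta^k+\frac\alpha N\sum_{i=1}^NR_i\,P\nabla\log\pi^{\hat\theta^k}(\tau_i),\qquad\hat G=\prod_{k=0}^{K-1}(I+\alpha\hat{\mathsf H}_kP)\,\hat{\mathsf g}.$$
We study the meta-gradient bias and the quantity bounded in [1, Lemma 4.4]:
$$\hat\Delta^K=\|\mathbb E\hat G-G\|,\qquad\hat\Delta_C=\mathbb E\|\nabla J^{\rm Out}(\hat\theta^K)-\nabla J^{\rm Out}(\theta^K)\|.$$

## 4 Theoretical Analysis of the Compositional Bias

**Assumption 4.1 (Returns).** Both rewards are nonnegative and sum to at most 1 along every trajectory. The observed inner return satisfies $R\in\{0,1\}$ and $\mathbb E[R|\tau]=\sum_tr^{\rm In}(s_t)$.

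**Assumption 4.2 (No other bias).** Given $(\hat\theta^k)_{k\le K}$, the estimates $\hat{\mathsf H}_k$ and $\hat{\mathsf g}$ are independent. Their conditional means are $\nabla^2J^{\rm In}(\hat\theta^k)$ and $\nabla J^{\rm Out}(\hat\theta^K)$.

Assumption 4.2 gives the estimator analysed in [1], with zero Hessian and Jacobian bias. Put
$$\Lambda=\begin{cases}1,&m=1,\\ \min\{(mH)^{1/3},H^{1/2}\},&m\ge2,\end{cases}\qquad\varepsilon=\frac1{\sqrt N}+\frac\Lambda N.$$
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm of a random quantity. In the theorems, the constants $c,C>0$ depend only on $\alpha>0$ and $K\ge1$.

### 4.1 The Upper Bound

The main lemma splits the sampling noise into a short vector and a possibly long vector that barely affects the objectives. It is stated for complex parameters, to which $J$ extends by Lemma D.1, so that Cauchy estimates apply.

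**Lemma 4.3 (Noise decomposition).** Let Assumption 4.1 hold, and fix a real $\theta$ and $B\ge1$. One sampled step from $\theta$ can be written as $\Phi(\theta)+\zeta+h$, with $\zeta,h$ real, so that:

1. $\mathbb Eh=0$ and $\mathbb E\|h\|^2\le\alpha^2/N$.
2. Let $N\ge C_0\Lambda$, let $J$ be either objective, and put $\delta(x)=J(x+\zeta)-J(x)$. For every complex $x$ with $\|x-\theta\|\le B$ and $\|\operatorname{Im}x\|\le1$,
$$|\mathbb E\delta(x)|\le C\Lambda/N,\qquad\|\nabla\delta(x)\|_2\le C\varepsilon.$$

Here $C_0$ and $C$ depend only on $\alpha$ and $B$.

*Proof.* See Appendix B. ∎

**Theorem 4.4 (Upper bound).** Under Assumptions 4.1 and 4.2,
$$\hat\Delta^K\le C\min\{1,\Lambda/N\},\qquad\hat\Delta_C\le C\min\{1,\varepsilon\}.$$

**Corollary 4.5 (Real returns).** If $R$ may take any value in $[0,1]$, then $\hat\Delta^K\le C(\Lambda+\log H)/N$.

*Proof.* See Appendices C.1 and C.2. ∎

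The mechanism is as follows. Because softmax is curved, noise shifts the mean action probabilities at an observation by about its visit frequency divided by $N$. In an MDP, a test trajectory therefore feels the noise only where it meets a training trajectory.

A meeting at a state where actions matter tends to separate the two trajectories' values. Values lie in $[0,1]$, so the advantage-weighted number of meetings is $O(1)$. With aliasing, two trajectories can share an observation while having different values, and this constraint weakens.

### 4.2 The Lower Bound

**Theorem 4.6 (Matching lower bound).** For all $H,m,N\ge1$, the suprema over instances satisfying Assumptions 4.1 and 4.2 obey
$$\sup\hat\Delta^K\ge c\min\{1,\Lambda/N\},\qquad\sup\hat\Delta_C\ge c\min\{1,\varepsilon\}.$$
The instances do not depend on $N$. For $m,H\ge2$, the first bound is attained by an instance with $J^{\rm In}=J^{\rm Out}$, and also by an instance with $P=I$.

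*Proof.* See Appendix C.3. ∎

The improvement in Theorem 4.4 needs the table structure. It does not follow from the smoothness and variance assumptions of [1].

**Proposition 4.7 (Shared features).** For every $d$ there is a contextual bandit with a log-linear policy such that, for $K=1$,
$$\hat\sigma^2_{\rm In}=(d+1)/8,\qquad\hat\Delta^1\ge c\min\{1,\hat\sigma^2_{\rm In}/N\}.$$
The first three derivatives of both objectives are bounded by absolute constants.

*Proof.* See Appendix C.4. ∎

### 4.3 Consequences for Existing Mitigations

**Larger batches.** At the worst-case variance $\hat\sigma^2_{\rm In}\asymp H$, the batch size needed for a small constant bias has order:

- $1$ in MDPs;
- $\hat\sigma_{\rm In}^{2/3}$ under bounded aliasing;
- $\hat\sigma_{\rm In}$ under arbitrary aliasing.

With shared features it can be of order $\hat\sigma_{\rm In}^2$.

**Hessian corrections and baselines.** Theorem 4.6 holds with exact Hessians and exact outer gradients. It also holds after subtracting any constant baseline in $[0,1]$ from the return.

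## 5 Conclusion

For softmax tables, the worst-case compositional bias is determined by aliasing: **1)** it is $\Theta(1/N)$ in MDPs of any horizon, and **2)** it follows the law $\min\{(mH)^{1/3},H^{1/2}\}/N$ once states share observations. These rates are sharp up to constants, and for large $H$ they are polynomially smaller than those obtained from the parameter error.

# Supplementary Material

Appendix A discusses scope. Appendices B and C prove the results of Section 4, using two supporting lemmas from Appendix D.

## A Limitations on Assumptions

Each parameter block is used at most once per episode. Tables shared across time, as in the experiments of [1], are not covered. We do not optimise the dependence on $\alpha$ and $K$.

The lower bounds concern the estimator $\hat G$, rather than all estimators, and the exact inner gradient vanishes in their instances. We do not know whether the logarithm in Corollary 4.5 is needed when $m=1$. Replacing a real return by a coin with that mean removes it without changing $G$.

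## B Proof of Lemma 4.3

### B.1 The decomposition

Let $\pi^i_t$ be the law of $a^i_t$ given $R_i$ and the history of $\tau_i$ up to $s^i_t$. When that condition has probability zero, take $\pi^i_t=\pi^\theta(\cdot|s^i_t)$. For an adapted observation $o$ in layer $t$, put
$$\zeta_o=\frac\alpha N\sum_iR_i\mathbf 1\{o(s^i_t)=o\}(\mathbf e_{a^i_t}-\pi^i_t).$$
Set the other blocks to zero. Then $\mathbb E\zeta=0$, and every entry of $\zeta$ lies in $[-\alpha,\alpha]$.

The remainder is $h=\frac\alpha N\sum_i(b_i-\mathbb Eb_i)$, where $b_i$ has the blocks $R_i(\pi^i_t-\pi^\theta(\cdot|s^i_t))$ at the adapted observations of $\tau_i$.

Let $p_1=\Pr(R=1)$. Conditioning on $R=1$ changes the trajectory law by a density at most $1/p_1$. Pinsker's inequality and the chain rule for relative entropy give
$$\mathbb E\|b_i\|^2\le2p_1\log(1/p_1)\le1.$$
This proves part 1.

### B.2 Values along a test trajectory

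Fix $x$ and let $y=\operatorname{Re}x$. Given the batch, draw a **test trajectory** $(s_t,a_t)$ from $\pi^{y+\zeta}$. Let $\mathcal F_t$ be generated by all the $R_i$ and by all $N+1$ trajectories up to their layer-$t$ states.

The test history up to $s_t$ uses only earlier blocks of $\zeta$. Hence, given $\mathcal F_t$, the actions $a^i_t$ are independent with laws $\pi^i_t$. For $s\in\mathcal S_t$ it follows that
$$\mathbb E[\zeta_{o(s)}|\mathcal F_t]=0,\qquad\mathbb E[\|\zeta_{o(s)}\|^2|\mathcal F_t]\le\frac{\alpha^2w(s)}N,\tag{1}$$
where $w(s)=\frac1N\sum_iR_i\mathbf 1\{o(s^i_t)=o(s)\}$. Note that $0\le w\le1$ and $\sum_sw(s)\le mH$.

We work with an arbitrary complex reward $\varphi$ on states. Let $d^z(s)$ be the occupancy at parameter $z$, and let $J_\varphi(z)=\sum_sd^z(s)\varphi(s)$. Define values at $x$ by $V=\varphi$ on terminal states and
$$Q(s,a)=\sum_{s'}p(s'|s,a)V(s'),\quad\bar V(s)=\sum_a\pi^x(a|s)Q(s,a),\quad V=\varphi+\bar V,\quad A=Q-\bar V.$$
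Let $\mathbb E_s$ denote one step from $s$ under $\pi^y$, and put
$$v(s)=\mathbb E_s|V(s')-\bar V(s)|^2,\qquad\kappa(s)=\mathbb E_s|A(s,a)|\le\sqrt{v(s)}.$$
For any $\xi\in\mathbb C$, Lemma D.1 gives $|\bar V(s)-\xi|\le e\,\mathbb E_s|V(s')-\xi|$. Therefore
$$\kappa(s)\le C\,\mathbb E_s|V(s')-\xi|,\qquad v(s)\le C\,\mathbb E_s|V(s')-\xi|^2.\tag{2}$$

The policy $\pi^{y+\zeta}$ is within constant factors of $\pi^y$. So (2) gives $\operatorname{Var}(V(s_{t+1})|\mathcal F_t)\asymp v(s_t)$. The conditional mean of $V(s_{t+1})-V(s_t)$ is
$$-\varphi(s_t)+\sum_a\mathbb E[\pi^{y+\zeta}(a|s_t)-\pi^x(a|s_t)\mid\mathcal F_t]\,A(s_t,a).$$
Split the policy difference at $\pi^y$ and expand to second order in $\zeta$. By (1) and Lemma D.1(b), this mean has modulus at most
$$C\|(x-\theta)_{o(s_t)}\|\sqrt{v(s_t)}+|\varphi(s_t)|+Cw(s_t)\kappa(s_t)/N.\tag{3}$$
A trajectory uses distinct blocks, so Lemma D.2 applies, with $\gamma_t$ equal to the last two terms of (3).

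The same statements hold for $\tau_1$ in its own filtration, without conditioning on $R_1$. There the policy is $\pi^\theta$ and the last term of (3) is absent.

Define
$$S^2=\sum_{t\le H}v(s_t),\qquad Z=\sum_{t\le H}w(s_t)\kappa(s_t),\qquad M=\sum_{t\le H+1}|\varphi(s_t)|.$$
Define $S_1,M_1$ in the same way along $\tau_1$, and put $[\varphi]=\|M\|_2+\|M_1\|_2$. Lemma D.2(a) gives
$$\|S\|_2\le C([\varphi]+\|Z\|_2/N),\qquad\|S_1\|_2\le C[\varphi].\tag{4}$$

### B.3 Counting meetings

We claim that, for $N\ge C_0\Lambda$,
$$\|Z\|_2\le C\Lambda(\|S\|_2+[\varphi]).\tag{5}$$

For a complex sequence $Y_t$, let $\epsilon_t=\overline{Y_t}/|Y_t|$, with $\epsilon_t=0$ when $Y_t=0$. Write $\Delta Y_t=Y_{t+1}-Y_t$. Then
$$|Y_{t+1}|-|Y_t|\ge\operatorname{Re}(\epsilon_t\Delta Y_t)+\mathbf 1\{Y_t=0\}|Y_{t+1}|.$$
Summing over any interval of times gives the discrete Tanaka inequality
$$\sum\mathbf 1\{Y_t=0\}|Y_{t+1}|\le\Big|\sum\Delta Y_t\Big|+\Big|\sum\epsilon_t\Delta Y_t\Big|.\tag{6}$$

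We apply it to $Y_t=V(s_t)-V(\tilde s_t)$. Here $\tilde s$ is either $\tau_1$ or a second, conditionally independent test trajectory, whose history is then added to $\mathcal F_t$. Conditioning further on the batch and on $\tilde s_{t+1}$, and using (2), we get
$$\mathbb E[|Y_{t+1}|\mid\mathcal F_t]\ge c\,\kappa(s_t).\tag{7}$$

**Case 1: $\Lambda=\sqrt H$.** Cauchy–Schwarz gives $Z\le\sqrt H\,S$.

**Case 2: $m=1$.** Here $Z$ is the average of the identically distributed variables
$$Z_i=R_i\sum_t\mathbf 1\{s_t=s^i_t\}\kappa(s_t).$$
Take $\tilde s=\tau_1$ and $\ell_t=R_1\mathbf 1\{s_t=s^1_t\}|Y_{t+1}|$. The dual form of Doob's inequality states that $\|\sum\mathbb E[\ell_t|\mathcal F_t]\|_2\le2\|\sum\ell_t\|_2$ for nonnegative $\ell_t$. With (7), it gives
$$\|Z\|_2\le\|Z_1\|_2\le C\Big\|\sum\ell_t\Big\|_2.$$

By (6), it remains to bound sums of increments of $V$ along the two trajectories, with adapted weights $\epsilon_t$ of modulus at most 1. For the test trajectory, Lemma D.2(b) gives $C(\|S\|_2+[\varphi]+\|Z\|_2/N)$.

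For $R_1\sum\epsilon_t\Delta V(s^1_t)$, change the experiment by replacing $R_1$ with 1 in the definitions of $\pi^1_t$ and $\zeta$. The joint law on $\{R_1=1\}$ is unchanged. Then drop the factor $R_1$, and remove $R_1$ from the filtration. The weights remain adapted, and $\tau_1$ now evolves by $\pi^\theta$. Lemma D.2(b) and (4) bound this sum by $C[\varphi]$ in $L^2$.

For large $C_0$, the term $C\|Z\|_2/N$ is absorbed into the left side. This gives (5).

**Case 3: $\Lambda=(mH)^{1/3}$.** Fix $t_0$ and $\varrho>0$, and write $\mathbb E_0=\mathbb E[\cdot|\mathcal F_{t_0}]$. Let $I_t$ indicate that $t\ge t_0$ and
$$\sum_{t'=t_0}^tv(s_{t'})\le\varrho^2,\qquad\sum_{t'=t_0}^t|\varphi(s_{t'})|\le\varrho.$$
We first bound $\omega=\mathbb E_0\sum_tI_tw(s_t)\kappa(s_t)$.

Start a second test trajectory $\tilde s$ at $s_{t_0}$, independent of the first given $\mathcal F_{t_0}$ and the batch. Let $\tilde I_t$ be its indicators. Bound (3) holds for both trajectories in the enlarged filtration. For $s\in\mathcal S_t$, put
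$$\mu(s)=\Pr(s_t=s,\ I_t=1\mid\mathcal F_{t_0},\text{batch}).$$
The times with $I_t\tilde I_t=1$ form an interval. So (6), (7) and Lemma D.2(b) with $q=1$ give
$$\mathbb E_0\sum_s\mu^2\kappa=\mathbb E_0\sum_tI_t\tilde I_t\mathbf 1\{s_t=\tilde s_t\}\kappa(s_t)\le C(\varrho+\omega/N).$$
Also $\mathbb E_0\sum_s\mu\kappa^2\le\varrho^2$ and $\sum_sw^3\le mH$. Since $(\mu w\kappa)^3=(\mu^2\kappa)(\mu\kappa^2)w^3$, Hölder's inequality yields
$$\omega^3=\Big(\mathbb E_0\sum_s\mu w\kappa\Big)^3\le C(\varrho+\omega/N)\,\varrho^2\Lambda^3.$$
As $N\ge\Lambda$, the ratio $\chi=\omega/(\Lambda\varrho)$ satisfies $\chi^3\le C(1+\chi)$. Hence $\omega\le C_1\Lambda\varrho$.

Now fix $\lambda>0$. The first time at which the partial sum of $Z$ exceeds $\lambda$ is a stopping time, and it exists exactly when $Z>\lambda$. Apply the preceding bound on each event where this time equals $t_0$. If $Z>2\lambda$ and $S+M\le\varrho$, then $\sum_tI_tw(s_t)\kappa(s_t)>\lambda$. Markov's inequality gives
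$$\Pr(Z>2\lambda)\le\Pr(S+M>\varrho)+\frac{C_1\Lambda\varrho}\lambda\Pr(Z>\lambda).$$
Take $\varrho=\lambda/(8C_1\Lambda)$, multiply by $2\lambda$ and integrate:
$$\tfrac14\mathbb EZ^2\le(8C_1\Lambda)^2\,\mathbb E(S+M)^2+\tfrac18\mathbb EZ^2.$$
This proves (5) in the last case.

Combining (4) and (5), with $C_0$ large, we obtain
$$\|S\|_2+\|S_1\|_2\le C[\varphi],\qquad\|Z\|_2\le C\Lambda[\varphi].\tag{8}$$

### B.4 The value

Telescoping over layers gives the performance difference identity
$$J_\varphi(z)-J_\varphi(x)=\sum_sd^z(s)\sum_a\pi^z(a|s)A(s,a).\tag{9}$$
It is algebraic, so it holds for complex parameters.

Put $z=x+\zeta$ and $\rho(s)=\sum_a(\pi^z-\pi^x)(a|s)A(s,a)$. By (1) and Lemma D.1(b),
$$|\mathbb E[\rho(s_t)|\mathcal F_t]|\le Cw(s_t)\kappa(s_t)/N,\qquad\mathbb E[|\rho(s_t)|^2|\mathcal F_t]\le Cv(s_t)/N.$$
The variable $\rho(s_t)$ is $\mathcal F_{t+1}$-measurable. Split it into its conditional mean and a martingale difference. For any adapted $W_t$ with $|W_t|\le e$, (8) then gives
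$$\Big|\mathbb E\sum_tW_t\rho(s_t)\Big|\le\frac{C\Lambda}N[\varphi],\qquad\Big\|\sum_tW_t\rho(s_t)\Big\|_2\le C\varepsilon[\varphi].\tag{10}$$

From now on take $W_t=\prod_{t'<t}\pi^z(a_{t'}|s_{t'})/\pi^{y+\zeta}(a_{t'}|s_{t'})$, which is admissible by Lemma D.1(a). Then (9) equals $\mathbb E[\sum_tW_t\rho(s_t)\mid\text{batch}]$, so
$$|\mathbb EJ_\varphi(z)-J_\varphi(x)|\le\frac{C\Lambda}N[\varphi],\qquad\|J_\varphi(z)-J_\varphi(x)\|_2\le C\varepsilon[\varphi].\tag{11}$$
For $\varphi=r$ we have $[r]\le2$, which proves the first bound of part 2.

### B.5 The gradient

Take $\varphi=r$ and let $\psi^z(s)=\sum_a\nabla\pi^z(a|s)A(s,a)$. This vector is supported on block $o(s)$. Differentiating (9), and subtracting the same formula at $x$, gives
$$\nabla\delta(x)=\underbrace{\sum_s\rho(s)\nabla d^z(s)}_{\rm(i)}+\underbrace{\sum_sd^z(s)(\psi^z-\psi^x)(s)}_{\rm(ii)}+\underbrace{\sum_s(d^z-d^x)(s)\psi^x(s)}_{\rm(iii)}.$$

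**Term (i).** Put $F=\sum_t\rho(s_t)$. The component of this term along a real unit vector $u$ is $\mathbb E[W_{H+1}FL\mid\text{batch}]$, where
$$L=\sum_t\Big(u_{o(s_t),a_t}-\sum_a\pi^z(a|s_t)u_{o(s_t),a}\Big).$$
Replacing $\pi^z$ by $\pi^{y+\zeta}$ changes $L$ by at most $C\sum_t\|\operatorname{Im}x_{o(s_t)}\|\|u_{o(s_t)}\|\le C$. After this replacement, $L$ is a martingale sum given the batch, with variance at most 1.

Cauchy–Schwarz gives $\|{\rm(i)}\|^2\le C\,\mathbb E[|F|^2\mid\text{batch}]$. By (10) with unit weights, $\|{\rm(i)}\|_2\le C\varepsilon$.

**Term (ii).** This term equals $\mathbb E[\sum_tW_t(\psi^z-\psi^x)(s_t)\mid\text{batch}]$. The summands lie in distinct blocks and have norms at most $C\|\zeta_{o(s_t)}\|\kappa(s_t)$. By Jensen's inequality, (1) and (8),
$$\mathbb E\|{\rm(ii)}\|^2\le C\,\mathbb ES^2/N\le C/N.$$

**Term (iii).** Its $j$-th coordinate is $J_{\varphi_j}(z)-J_{\varphi_j}(x)$, for the deterministic reward $\varphi_j(s)=\psi^x(s)_j$. Each $\varphi_j$ is supported on one layer, and $\|\psi^x(s)\|\le C\kappa(s)$. Hence
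$$\sum_j[\varphi_j]^2\le2\,\mathbb E\sum_t\big(\|\psi^x(s_t)\|^2+\|\psi^x(s^1_t)\|^2\big)\le C\,\mathbb E(S^2+S_1^2)\le C.$$
Applying (11) to each $\varphi_j$ gives $\|{\rm(iii)}\|_2\le C\varepsilon$. ∎

## C Proofs of the Remaining Results in Section 4

### C.1 Proof of Theorem 4.4

By Lemma D.1, both quantities are at most $C$. We may therefore assume $N\ge C_0\Lambda$, in which case $\varepsilon^2\le4\Lambda/N$.

**One sampled step followed by $L<K$ exact steps.** Fix a real $\theta$, and take $\zeta,h$ from Lemma 4.3. For complex $x_0$ with $\|x_0-\Phi(\theta)\|\le c$, define $x_k=\Phi^k(x_0)$ and
$$\Phi^k(x_0+\zeta+h)=x_k+\zeta+h_k,\qquad h_0=h.$$
The map $\Phi$ is real on real points and Lipschitz on the tube $\|\operatorname{Im}x\|\le1/2$. For small $c$, both orbits therefore stay in this tube. Also $\|x_k-\theta\|\le B-1$ for some $B=B(\alpha,K)$.

For either objective and any fixed complex unit vector $u$, Lemma 4.3 and Cauchy's formula give
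$$\|\mathbb E\nabla\delta(x_k)\|\le C\Lambda/N,\qquad\|\nabla^2\delta(x_k)u\|_2\le C\varepsilon.\tag{12}$$

With $J=J^{\rm In}$, the errors satisfy
$$h_{k+1}=h_k+\alpha P[\nabla J(x_k+\zeta+h_k)-\nabla J(x_k)].$$
The bracket is $\nabla\delta(x_k)+O(\|h_k\|)$, so $\|h_k\|_2\le C\varepsilon$ by induction. More precisely, the bracket is
$$\nabla\delta(x_k)+\nabla^2J(x_k)h_k+\nabla^2\delta(x_k)h_k+O(\|h_k\|^2).$$
Test the third term against a fixed $u$. By (12) and Cauchy–Schwarz, its mean has norm $O(\varepsilon^2)$. A second induction gives $\|\mathbb Eh_k\|\le C\Lambda/N$.

With $J=J^{\rm Out}$, we have
$$J(x_L+\zeta+h_L)-J(x_L)=\delta(x_L)+\nabla J(x_L)^\top h_L+\nabla\delta(x_L)^\top h_L+O(\|h_L\|^2).$$
The mean of this difference is $O(\Lambda/N)$ and is holomorphic in $x_0$. Put $U_L=J^{\rm Out}\circ\Phi^L$. Cauchy's estimate at $x_0=\Phi(\theta)$ gives
$$\|\mathbb E\nabla U_L(\Phi(\theta)+\zeta+h)-\nabla U_L(\Phi(\theta))\|\le C\Lambda/N.\tag{13}$$
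Lemma 4.3 and the bound on $h_L$ also give
$$\mathbb E\|\nabla J^{\rm Out}(x_L+\zeta+h_L)-\nabla J^{\rm Out}(x_L)\|\le C\varepsilon.\tag{14}$$

**All $K$ steps.** Put
$$D_k=\prod_{j<k}(I+\alpha\nabla^2J^{\rm In}(\hat\theta^j)P),\qquad T_k=D_k\nabla U_{K-k}(\hat\theta^k).$$
Then $T_0=G$, and $\mathbb ET_K=\mathbb E\hat G$ by Assumption 4.2. The chain rule gives
$$T_{k+1}-T_k=D_{k+1}[\nabla U_{K-k-1}(\hat\theta^{k+1})-\nabla U_{K-k-1}(\Phi(\hat\theta^k))].$$
The matrix $D_{k+1}$ is bounded and is determined by $\hat\theta^0,\dots,\hat\theta^k$. Applying (13) conditionally and summing over $k$ bounds $\hat\Delta^K$. Telescoping $\nabla J^{\rm Out}(\Phi^{K-k}(\hat\theta^k))$ and applying (14) bounds $\hat\Delta_C$. ∎

### C.2 Proof of Corollary 4.5

Round $R_i$ down to a multiple $R_i'$ of $1/H$. Use $R'_i$ in the definitions of $\pi^i_t,\zeta,w$ and $\mathcal F_t$.

The rounding error contributes a vector of norm $O(H^{-1/2})$ to $b_i$. The entropy of $R_i'$ is at most $\log(H+1)$. So the argument of B.1 gives $\mathbb Eh=0$ and $\mathbb E\|h\|^2\le C\log(2H)/N$.

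The only other use of binary returns is in Case 2. There, run one test trajectory for each of the $H+1$ possible values of $R'_1$. Bound $|\sum\epsilon_t\Delta V(s^1_t)|$ by the maximum of the resulting $H+1$ sums. Their drifts have a common bound.

For martingale differences $f_t$ in real $\ell^p$, $p\ge2$, one has [15]
$$\mathbb E\Big\|\sum f_t\Big\|_{\ell^p}^2\le(p-1)\sum\mathbb E\|f_t\|_{\ell^p}^2.$$
Apply this to real and imaginary parts with $p=2+\log(H+1)$. The maximum then costs a factor $C\sqrt{\log(2H)}$.

Thus part 2 of Lemma 4.3 holds with $\Lambda'=\Lambda+\log H$ in place of $\Lambda$. Repeat C.1 with $\Lambda'$ and with $\varepsilon=(\Lambda'/N)^{1/2}$. ∎

### C.3 Proof of Theorem 4.6

**A noisy logit.** Let $g(z)=1/(1+e^{-z})$, $z^0=-2\alpha K-2$ and $p=g(z^0)$. Consider an observation with actions $\{0,1\}$ whose logit difference starts at $z^0$. Suppose the returns are independent fair coins, and condition on them. Then
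$$z^{k+1}=z^k+\frac{2\alpha}N\sum_iR_i(a_i-g(z^k)),$$
where the sum runs over the visitors in batch $k$.

Given the sets of visitors, this is a martingale with steps at most $2\alpha$. It stays in $[z^0-2\alpha K,-2]$, where $g''\ge c$ and $g'''\ge c$. Hence $\mathbb Eg(z^K)\ge p$.

If the first batch has at least $N/8$ rewarded visitors, then $\operatorname{Var}z^K\ge\operatorname{Var}z^1\ge c/N$. Strong convexity gives
$$\mathbb Eg(z^K)-p\ge c/N,\qquad\mathbb Eg'(z^K)-g'(z^0)\ge c/N.\tag{15}$$

**A bandit.** Take one such state with a fair-coin inner return, $P=I$ and $J^{\rm Out}=g(z)$. Pad the horizon with one-action states. Then (15) gives $\hat\Delta^K\ge c/N$. Moreover,
$$\hat\Delta_C\ge c\,\mathbb E|z^K-z^0|\ge c\,\mathbb E|z^1-z^0|\ge c'/\sqrt N.$$
The last step compares the second and fourth moments of an i.i.d. sum. Since $\Lambda=1$ when $m=1$ or $H=1$, it remains to prove the bound $c\min\{1,\Lambda/N\}$ for both quantities when $m,H\ge2$.

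**The instance.** Let $n$ be the largest integer with $qn^2\le H-1$, where $q=\lceil(2n-1)/(m-1)\rceil$. Then $n\ge1$. Maximality gives $H\le4n^2(1+6n/m)$, so $n\ge\Lambda/4$.

Each of the first $H-1$ layers has a *corridor* state and *walker* states at the sites $-n,\dots,n$. An episode starts in the corridor or at site 0, with equal probability. Split the interior sites into $q$ groups of size at most $m-1$. The groups become *active* in cyclic order, one per layer.

- The corridor and the active sites share an observation, with two actions and initial logit $z^0$. Every other state has its own observation and one action.
- The corridor leads to the corridor. An inactive walker stays at its site.
- An active walker that takes action 1 moves up with probability $1-p$. With action 0 it moves down with probability $p$. Otherwise it stays.
- On entering layer $H$, the final site $X$ is replaced by a sign $\beta$ of mean $X/n$. The corridor produces a fair sign.
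- The two sign states share an observation, whose initial policy is uniform. The agent guesses $\beta$ and receives reward 1 if it is right.

Use this reward for both objectives, and adapt every block except the guess. If the guess logit is $z$, then
$$J=\tfrac12+(g(z)-\tfrac12)\,\mathbb E_\theta\beta.$$
At $z=0$, the return is a fair coin independent of the first $H-1$ layers, and $P\nabla J=0$.

The initial walker is a martingale, so $\nabla J(\theta^0)=0$. Thus $\theta^K=\theta^0$ and $G=0$. Each factor $I+\alpha\nabla^2J\,P$ fixes $\nabla J(\hat\theta^K)$, so $\mathbb E\hat G=\mathbb E\nabla J(\hat\theta^K)$. Reading off a coordinate of the guess block gives
$$\hat\Delta_C\ge\hat\Delta^K\ge\frac{\mathbb EX}{8n},\tag{16}$$
where $X$ is the final site of a test walker following $\pi^{\hat\theta^K}$.

**The drift.** Draw all return coins first. Then generate the $KN$ training trajectories and the test walker together, layer by layer. Within each layer, process the batches in order and the test walker last. This gives the correct joint law, because a block's updates use only the coins and the states and actions of its own layer.

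Given the states reached so far, an active test walker has drift $\mathbb Eg(z^K)-p\ge0$. Let $\mathcal E$ be the event that at least $N/8$ trajectories of the first batch are rewarded and start in the corridor. Their expected fraction is $1/4$, so $\Pr(\mathcal E)\ge1/7$. On $\mathcal E$, every activation has drift at least $c/N$, by (15).

Condition on $\mathcal E$, and let $\nu$ count the test walker's activations. Write $X=D+M$ as accumulated drift plus martingale. Then $D\ge c\nu/N$ and $\mathbb EM^2\le\mathbb E\nu$. If $\mathbb E\nu\ge n^2/8$, this gives $\mathbb EX\ge cn^2/(8N)$.

Otherwise $\Pr(\nu\ge n^2)\le1/8$. A walker that never reaches $\pm n$ is activated in every cycle, hence at least $n^2$ times. So $\Pr(|X|=n)\ge7/8$, and
$$\mathbb EX=\mathbb ED\ge\mathbb E|X|-\mathbb E|M|\ge7n/8-n/\sqrt8\ge n/2.$$

Off $\mathcal E$ the drift is nonnegative. In both cases, (16) gives the lower bound $c\min\{1,n/N\}$, as required.

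**Variants.** To obtain $P=I$, keep $J^{\rm Out}$ and make the inner return an independent fair coin. Then $\nabla^2J^{\rm In}=0$. Given the coins, the guess logit is independent of the other blocks and has modulus at most $2\alpha K$. Only the constant in (16) changes.

With a baseline $b\in[0,1]$, replace $R_i$ by $R_i-b$, and count the visitors with $|R_i-b|\ge1/2$ in place of the rewarded ones. ∎

### C.4 Proof of Proposition 4.7

Let the context $s$ be uniform on $\{1\}\times\{\pm1\}^d$. Take $\pi^\theta(1|s)=g(\theta^\top s)$, $\theta^0=0$ and $P=I$. The inner return is a fair coin, and $J^{\rm Out}=\mathbb Eg(\theta^\top s)$. The derivative bounds follow from Khintchine's inequality, and $\hat\sigma^2_{\rm In}=(d+1)/8$.

On a fresh context $s$, the adapted logit is
$$z=\frac\alpha N\sum_iR_i(a_i-\tfrac12)\,s_i^\top s.$$
It satisfies $\mathbb Ez^2=\alpha^2\hat\sigma^2_{\rm In}/N$ and $\mathbb Ez^4\le6(\mathbb Ez^2)^2$. The first coordinate of $G-\mathbb E\hat G$ is
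$$\tfrac14-\mathbb Eg'(z)\ge c\,\mathbb E\min\{1,z^2\}.$$
The Paley–Zygmund inequality completes the proof. ∎

## D Supporting Lemmas

**Lemma D.1 (Complex softmax).**

(a) Let $y=\operatorname{Re}x$ and $\|\operatorname{Im}x\|\le1$. Along any trajectory segment, the product of the ratios $\pi^x/\pi^y$ has modulus at most $e$. Both objectives are holomorphic on $\|\operatorname{Im}x\|<1$. On $\|\operatorname{Im}x\|\le1/2$, their first three derivatives have operator norms bounded by absolute constants.

(b) Let $y$ be real. Suppose the entries of $z_o-y_o$ have real parts in $[-b,b]$ and imaginary parts in $[-1,1]$. Then $\pi^z(a|o)/\pi^y(a|o)$ and its first two derivatives in $z_o$ are bounded in terms of $b$ alone. For real $z$, the ratio is at least $e^{-2b}$.

*Proof.* With $u=z_o-y_o$, the ratio is $e^{u_a}/\sum_{a'}\pi^y(a'|o)e^{u_{a'}}$. The denominator has real part at least $e^{-b}\cos1$, and (b) follows by differentiation.

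In (a), the denominator has real part at least $\cos\|\operatorname{Im}x_o\|\ge\exp(-\|\operatorname{Im}x_o\|^2)$. Each block occurs at most once along a trajectory, which gives the product bound. Hence $|J(x)|\le e$, and Cauchy's estimates bound the derivatives. ∎

The next lemma is a discrete form of the standard a priori estimate for backward stochastic equations.

**Lemma D.2 (Near-martingales).** Let $X_1,\dots,X_{H+1}$ be bounded, complex and adapted, with $\nu_t=\operatorname{Var}(X_{t+1}|\mathcal F_t)$. Suppose
$$|\mathbb E[\Delta X_t|\mathcal F_t]|\le\eta_t\sqrt{\nu_t}+\gamma_t,$$
where $\eta_t,\gamma_t\ge0$ are adapted and $\sum\eta_t^2\le b^2$. Then:

(a) $\mathbb E\sum\nu_t\le2e^{2b^2}\,\mathbb E(|X_{H+1}|+\sum\gamma_t)^2$.

(b) For bounded adapted $\epsilon_t$ and $q\in\{1,2\}$,
$$\Big\|\sum\epsilon_t\Delta X_t\Big\|_q\le(1+b)\Big(\mathbb E\sum|\epsilon_t|^2\nu_t\Big)^{1/2}+\Big\|\sum|\epsilon_t|\gamma_t\Big\|_q.$$

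*Proof.* Write the drift as $\beta_t+\beta'_t$, with $|\beta_t|\le\eta_t\sqrt{\nu_t}$ and $|\beta'_t|\le\gamma_t$. Part (b) follows from orthogonality of martingale differences and Cauchy–Schwarz on $\sum\epsilon_t\beta_t$.

For (a), put $\tilde X_t=X_t-\sum_{t'<t}\beta'_{t'}$. Then $\tilde X_t=\mathbb E[\tilde X_{t+1}|\mathcal F_t]-\beta_t$, and Cauchy–Schwarz gives
$$|\tilde X_t|^2\le(1+2\eta_t^2)\big(|\mathbb E[\tilde X_{t+1}|\mathcal F_t]|^2+\nu_t/2\big)=(1+2\eta_t^2)\big(\mathbb E[|\tilde X_{t+1}|^2|\mathcal F_t]-\nu_t/2\big).$$
Multiply by $\prod_{t'<t}(1+2\eta_{t'}^2)$, take expectations and sum over $t$. All these products lie in $[1,e^{2b^2}]$, which gives (a). ∎
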